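# The trade-off between samples and performance in data-driven suboptimal LQR and $\mathcal H_2$ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-free data from a linear system with $n$ states and $m$ inputs can be informative for suboptimal control after $n$ samples, whereas identification takes $n+m$. We study the cost that can be guaranteed with $n+k$ samples, where $2\le k\le m$. We consider positive definite weights and controllable systems whose matrices and optimal cost obey a fixed bound. First, we show that one trajectory, generated by a random feedback, gives with any prescribed probability below one a relative excess cost of at most $C\frac{m-k}{k}e^{Cn/k}$. Second, we show that every experiment, even an adaptive one that resets the state, has a worst-case relative excess $\mathcal H_2$ cost of at least $c\frac{m-k}{k}e^{n/(4k)}$. This lower bound assumes that $m$ is at least a fixed fraction of $n$, and that $n$ and the bound on the systems are large enough. In that regime, the two results determine up to constant factors how many samples beyond $n$ are needed to guarantee a given performance.

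## 1. Introduction

A controller for an unknown system can be obtained by first identifying a model, or it can be designed directly from data. The fundamental lemma of Willems et al. (2005) underlies many direct methods, including the optimal control formulas of De Persis and Tesi (2020). These typically use data that would also suffice for identification. It is therefore natural to ask how much data a direct method can save.

Data informativity makes this question precise. Van Waarde et al. (2020) showed that stabilization does not require identification, while optimal linear quadratic regulation (LQR) essentially does. Van Waarde and Mesbahi (2020) treated the intermediate problems of suboptimal LQR and $\mathcal H_2$ control. Their linear matrix inequalities decide whether given data guarantee a given cost. In their simulations, the guaranteed cost is very large at $n$ samples, drops quickly, and becomes optimal at $n+m$ samples. To our knowledge, no law for this trade-off has been proved.

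The literature on short experiments has pursued other goals. Van Waarde (2022) identifies any controllable system from $n+m$ samples by online input design. Kang and You (2023) show that predetermined state-input pairs must span $\mathbb R^{n+m}$ if they are to decide stabilizability of every system. Short experiments for stabilization are studied by Werner and Peherstorfer (2024) and Shakouri et al. (2025), and their noise tolerance by Peregudin and Dinh (2026). Statistical analyses such as Dean et al. (2020) concern noisy data with more than $n+m$ samples.

Our goal is to quantify the trade-off for noise-free data, uniformly in the dimensions. We work with controllable systems whose matrices and optimal cost are bounded by a constant $\kappa$. There are three main results.

1. For $2\le k\le m$, a random feedback experiment of length $n+k$ achieves, with prescribed probability, a relative excess cost of at most $C\frac{m-k}{k}e^{Ch/k}$. Here $h=\log\det(I+B^\top PB)\le C\min(n,m)$, with $B$ the input matrix and $P$ the Riccati solution. For this experiment we also prove a lower bound on the cost that is exponential in $h/k$, for every system in the class.
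2. If $n/m$ is bounded and $n$ and $\kappa$ are large enough, no adaptive experiment has a worst-case relative excess $\mathcal H_2$ cost below $c\frac{m-k}{k}e^{n/(4k)}$.
3. Under the same conditions, accepting a relative excess $\varepsilon\le1$ saves $\Theta(\varepsilon m)$ samples over identification, up to rounding. For $\varepsilon\ge1$, the number of samples needed is
$$n+\Theta\Big(1+\frac{n}{\log(1+\varepsilon n/m)}\Big).$$

Exponential lower bounds are known for other problems: control energy with few actuators (Pasqualetti et al., 2014), learning with a large controllability index (Tsiamis et al., 2022), and the transient cost of black-box control (Chen and Hazan, 2021). As in the last paper, we handle adaptivity through the rotation invariance of a Gaussian system.

The upper bound is the harder direction, since the class permits arbitrary spectral clustering and Jordan structure. Conditioning bounds for random block Krylov matrices, such as those of Chen et al. (2025), concern symmetric matrices and depend on eigenvalue gaps. We instead view the guaranteed cost as a holomorphic division problem and use the $L^2$ method of Hörmander (1965) and Skoda (1978). Controlling such problems by the derivative of a projection is also the approach of Treil and Wick (2009) to the corona problem. Our main technical contribution is an estimate of this derivative under real Gaussian constraints.

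*Outline:* Section 2 recalls the cost guaranteed by a data set, and §3 formulates the problems. The upper and lower bounds are proved in §4 and §5. We give an example in §6 and conclude in §7.

## 2. Suboptimal control from data

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\dagger$ for the Moore–Penrose inverse. For a random variable, $\|\xi\|_{L^s}=(\mathbb E|\xi|^s)^{1/s}$. A *Gaussian* matrix or vector has independent real standard normal entries. The positive constants $c,C$ may change from line to line, but never depend on $n,m,k$.

### 2.1 The LQR and $\mathcal H_2$ costs

Consider the system and cost
$$x(t+1)=Ax(t)+Bu(t),\qquad J=\sum_{t\ge0}|x(t)|^2+|u(t)|^2, \tag{1}$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and put $M=[A\ \ B]$. Any positive definite state and input weights reduce to (1) by a change of coordinates.

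A stabilizing feedback $u=Kx$ has cost $x_0^\top P_Kx_0$ from the initial state $x_0$. If a disturbance enters through a matrix $E$, its $\mathcal H_2$ cost is $\operatorname{tr}(E^\top P_KE)$. For stabilizable $(A,B)$, let $K_\star$ be the optimal gain, $P=P_{K_\star}$ and $A_\star=A+BK_\star$. The Riccati equation and completion of squares give
$$P=A_\star^\top PA_\star+I+K_\star^\top K_\star,\qquad K_\star=-B^\top PA_\star, \tag{2}$$
$$P_K-P\ge (K-K_\star)^\top(K-K_\star). \tag{3}$$

### 2.2 The cost guaranteed by data

A data set of $T$ samples consists of matrices $X_-,U_-,X_+$ with $T$ columns and $X_+=AX_-+BU_-$. Any system that satisfies this equation is *consistent* with the data. The data are *informative for suboptimal LQR*, for given $x_0$ and $\gamma$, if one gain stabilizes all consistent systems with cost below $\gamma$.

**Proposition 1** (van Waarde et al., 2020; van Waarde and Mesbahi, 2020). *A gain $K$ stabilizes all consistent systems if and only if $K=U_-\Theta$ for some $\Theta$ with $X_-\Theta=I$ and $X_+\Theta$ stable. In that case all consistent systems have the closed-loop matrix $X_+\Theta$, and hence the same $P_K$.*

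We call such gains *admissible*. Equivalently, $A+BK$ is stable and the graph of $K$ lies in
$$\mathcal V=\operatorname{im}\begin{bmatrix}X_-\\U_-\end{bmatrix}.$$

Suppose that an admissible gain exists. Then $\mathcal V=\{(x,K_0x+Sv)\}$ for some $K_0$ and some injective $S$. Standard LQR theory for $(A+BK_0,BS)$ yields an admissible gain $K_{\mathcal V}$ whose cost matrix $P_{\mathcal V}$ satisfies
$$x_0^\top P_{\mathcal V}x_0=\min\Big\{\sum_{t\ge0}|w(t)|^2:\ w=(x,u)\text{ solves (1)},\ x(0)=x_0,\ w(t)\in\mathcal V\Big\}. \tag{4}$$
The data are thus informative for suboptimal LQR exactly when $\gamma>x_0^\top P_{\mathcal V}x_0$. For a known $E$, the corresponding $\mathcal H_2$ threshold is $\operatorname{tr}(E^\top P_{\mathcal V}E)$. Enlarging $\mathcal V$ can only decrease $P_{\mathcal V}$.

## 3. Problem formulation

We want to compare all ways of collecting data, so we use a broad notion of experiment.

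**Definition 2.** An *experiment of length $T$* successively chooses $T$ pairs $(x_t,u_t)$ and observes $Ax_t+Bu_t$. Each choice may depend on earlier observations and on internal randomness.

This includes a single trajectory from a given initial state, as well as multiple trajectories. The following class is used to assess experiments.

**Definition 3.** For $\kappa\ge2$, let $\mathcal S_\kappa$ be the set of controllable systems with $\|M\|\le\kappa$ and $P\le\kappa I$. The *excess cost* of a data set is
$$\operatorname{ex}(\mathcal V)=\frac{\operatorname{tr}(P_{\mathcal V}-P)}{\operatorname{tr}P},$$
with $\operatorname{ex}(\mathcal V)=\infty$ if there is no admissible gain.

This is the relative loss in $\mathcal H_2$ cost for $E=I$. It is also the relative loss in LQR cost averaged over unit initial states.

**Problem 1.** Let $\mathcal E_\kappa(k)$ be the infimum of all $\varepsilon$ for which some experiment of length $n+k$ achieves $\operatorname{ex}(\mathcal V)\le\varepsilon$, with probability at least $1/2$, on every system in $\mathcal S_\kappa$. Determine how $\mathcal E_\kappa(k)$ depends on $n,m,k$.

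**Problem 2.** Given $\varepsilon>0$, determine the least length $T_\kappa(\varepsilon)$ of an experiment with this property.

*Remark 4.* The class $\mathcal S_\kappa$ restricts only the true system. As in §2.2, the guarantee must hold for all consistent systems. Probability enters only through the choice of samples; once the data are collected, the guarantee is deterministic.

## 4. A random feedback experiment

Fix $1\le k\le m$ and draw a Gaussian matrix $N\in\mathbb R^{(m-k)\times(n+m)}$. Almost surely,
$$\ker N=\{(x,K_0x+Sv):x\in\mathbb R^n,\ v\in\mathbb R^k\}$$
for some $K_0$ and some injective $S$. Starting from any given $x(0)$, apply
$$u(t)=K_0x(t)+Sv(t),\qquad t=0,\dots,n+k-1, \tag{5}$$
with independent Gaussian vectors $v(t)$. This experiment uses neither the system matrices nor $\kappa$. The rank argument in the next lemma is that of van Waarde (2022).

**Lemma 5.** *If $(A,B)$ is controllable, then almost surely $(A+BK_0,BS)$ is controllable and $\mathcal V=\ker N$.*

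*Proof.* Controllability of this pair depends only on $\ker N$. For generic $N$ we may take $v$ to be the last $k$ entries of $u$. Then $K_0$, $S$ and the minors of the controllability matrix are rational in $N$. By Heymann (1968), there are $K_0$ and a vector $s$ such that $(A+BK_0,Bs)$ is controllable. Extend $s$ to a matrix $S$, and perturb it so that its last $k$ rows are independent. This shows that some maximal minor is not identically zero, which proves the first claim.

Let $t<n+k$, and let $\mathcal W$ be the span of $(x(\tau),v(\tau))$ for $\tau<t$. Suppose that $(x(t),v)\in\mathcal W$ for all $v$. Then $\mathcal W=\mathcal X\times\mathbb R^k$, where $\mathcal X$ contains $x(0),\dots,x(t)$. Hence $(A+BK_0)\mathcal X+\operatorname{im}BS\subseteq\mathcal X$. Controllability gives $\mathcal X=\mathbb R^n$, contradicting $\dim\mathcal W\le t$. The set of $v$ with $(x(t),v)\in\mathcal W$ is therefore empty or a proper affine subspace. Almost surely, every sample increases the rank. $\square$

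The performance of (5) is governed by
$$h=\log\det(I+B^\top PB).$$
On $\mathcal S_\kappa$ we have $c\|B\|_F^2\le h\le\min(n,m)\log(1+\kappa^3)$, where $c$ depends only on $\kappa$.

**Theorem 6.** *Let $\kappa\ge2$ and $0<\delta<1$. There is a constant $C=C(\kappa,\delta)$ with the following property. Let $2\le k\le m$ and $(A,B)\in\mathcal S_\kappa$, and fix a real matrix $E$ with $n$ rows. For experiment (5), each of the following inequalities holds with probability at least $1-\delta$:*
$$\operatorname{tr}\big(E^\top(P_{\mathcal V}-P)E\big)\le C\,\frac{m-k}{k}\,e^{Ch/k}\operatorname{tr}(E^\top PE), \tag{6}$$
$$1+\frac{\kappa^2}{k}\operatorname{tr}P_{\mathcal V}\ge\Big(\frac{\delta k}{3m}\Big)^{2/k}e^{h/k}. \tag{7}$$

*Remark 7.* Taking $E=x_0$ gives the suboptimal LQR problem. Bound (6) also covers the $\mathcal H_2$ setting of van Waarde and Mesbahi (2020), in which $E\in\mathbb R^{n\times d}$ is unknown and the disturbance is measured. Suppose that the disturbance samples are independent, have densities, and are independent of $N$ and $v$. By the rank argument of Lemma 5, $n+k+d$ samples almost surely span $\ker N\times\mathbb R^d$. They then determine $E$ and the restriction of $M$ to $\ker N$, so the guaranteed cost is $\operatorname{tr}(E^\top P_{\ker N}E)$.

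The proof of Theorem 6 rests on three lemmas.

### 4.1 A division estimate

The first lemma is a one-variable form of the Hörmander–Skoda estimate. We include a proof of the version that we need. Let $\mathbb D=\{z\in\mathbb C:|z|<\rho\}$ with $1<\rho\le2$. Integrals over $\mathbb D$ are with respect to area.

**Lemma 8.** *Let the matrix $F$ and the vector $f$ be holomorphic near $\overline{\mathbb D}$, with $F$ of full row rank on $\overline{\mathbb D}$. Put*
$$\Pi=I-F^\dagger F,\qquad b=F^\dagger F'\Pi,\qquad \Lambda=\Big(\int_{\mathbb D}\|b\|^{5/2}\Big)^{4/5}.$$
*There is a holomorphic $y$ on $\mathbb D$ with $Fy=f$ and*
$$\int_{\mathbb D}|y|^2\le2e^{C\Lambda}\int_{\mathbb D}|F^\dagger f|^2,$$
*where $C$ is an absolute constant.*

*Proof.* Let $\partial,\bar\partial$ be the Wirtinger derivatives and put $y_\circ=F^\dagger f$. Differentiating $F^\dagger=F^*(FF^*)^{-1}$ gives
$$\partial\Pi=-b,\qquad\bar\partial y_\circ=b^*y_\circ.$$
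Define
$$\varphi(z)=\frac4\pi\int_{\mathbb D}\log|z-\zeta|\,\|b(\zeta)\|^2.$$
As $\|b\|^2$ is Lipschitz, $\varphi\in C^2(\mathbb D)$ and $\partial\bar\partial\varphi=2\|b\|^2$. Hölder's inequality gives $|\varphi|\le C\Lambda$.

Work in $L^2(\mathbb D,e^{-\varphi})$, with norm $\|\cdot\|_\varphi$, and put $\partial_\varphi\psi=e^{\varphi}\partial(e^{-\varphi}\psi)$. For compactly supported $\psi$ of class $C^2$, integration by parts yields
$$\|\partial_\varphi\psi\|_\varphi^2=\|\bar\partial\psi\|_\varphi^2+\int_{\mathbb D}(\partial\bar\partial\varphi)|\psi|^2e^{-\varphi}\ge2\|b\psi\|_\varphi^2.$$
If moreover $\psi=\Pi\psi$, then $(I-\Pi)\partial_\varphi\psi=-b\psi$. Hence $\|\Pi\partial_\varphi\psi\|_\varphi\ge\|b\psi\|_\varphi$.

It follows that $\Pi\partial_\varphi\psi\mapsto-\langle b\psi,y_\circ\rangle_\varphi$ is a well-defined functional of norm at most $\|y_\circ\|_\varphi$. The Riesz theorem represents it by a function $s=\Pi s$ with $\|s\|_\varphi\le\|y_\circ\|_\varphi$. Take $\psi=e^\varphi\Pi\eta$ for a smooth test function $\eta$. Since $s^*b=0$, we obtain
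$$\int_{\mathbb D}s^*\partial\eta=-\int_{\mathbb D}y_\circ^*b\eta.$$
This says that $\bar\partial s=b^*y_\circ$ in the sense of distributions.

By Weyl's lemma, $y=y_\circ-s$ is holomorphic. It satisfies $Fy=f$. Since $y_\circ$ and $s$ are pointwise orthogonal, $\|y\|_\varphi^2\le2\|y_\circ\|_\varphi^2$. The bound on $|\varphi|$ finishes the proof. $\square$

### 4.2 The effect of random constraints

Next we impose the rows $g_m^\top,\dots,g_{k+1}^\top$ of $N$ one at a time. Fix an $m$-dimensional subspace $\mathcal K_m\subseteq\mathbb C^{n+m}$ and let $\mathcal K_{j-1}=\mathcal K_j\cap\ker g_j^\top$. Almost surely $\dim\mathcal K_j=j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal K_j$, and define
$$\chi_j=|\Pi_jg_j|^2,\qquad\Omega_j=I-\chi_j^{-1}\Pi_jg_jg_j^\top,\qquad\Omega_{i,j}=\Omega_{i+1}\cdots\Omega_j.$$
The map $\Omega_j$ sends $\mathcal K_j^\perp$ into $\mathcal K_{j-1}^\perp$, and it agrees with $\Pi_{j-1}$ on $\mathcal K_j$. Moreover,
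$$|\Omega_jw|^2=|w|^2\pm\chi_j^{-1}|g_j^\top w|^2, \tag{8}$$
with the plus sign for $w\perp\mathcal K_j$ and the minus sign for $w\in\mathcal K_j$. For any $w$, the vector $y=\Omega_{k,m}w-w$ is the unique element of $\mathcal K_m\cap\mathcal K_k^\perp$ with $N(w+y)=0$.

**Lemma 9.** *Let $2\le k\le m$. For every fixed vector $w$ and every fixed matrix $G=(I-\Pi_m)G\Pi_m$,*
$$\mathbb E|\Omega_{k,m}w-w|^2\le C\,\frac{m-k}{k}|w|^2, \tag{9}$$
$$\big(\mathbb E\|\Omega_{k,m}G\Pi_k\|^{5/2}\big)^{2/5}\le C\Big(\|G\|+\frac{\|G\|_F}{\sqrt k}\Big), \tag{10}$$
*where $C$ is an absolute constant.*

The difficulty in (10) is that $\Omega_{k,m}$ and $\Pi_k$ depend on the same matrix $N$. Because $N$ is real, its restrictions to orthogonal complex subspaces need not be independent.

*Proof.* All constants in this proof are absolute.

*Step 1: one constraint.* Let $j\ge3$ and condition on $g_m,\dots,g_{j+1}$. Diagonalizing $\operatorname{Re}\Pi_j$ gives $\chi_j=\sum_l\lambda_l\gamma_l^2$, with independent standard normal $\gamma_l$, $0\le\lambda_l\le1$ and $\sum_l\lambda_l=j$. Thus $\chi_j$ has mean $j$ and variance at most $2j$. By concavity of the logarithm,
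$$\mathbb Ee^{-t\chi_j}=\prod_l(1+2t\lambda_l)^{-1/2}\le(1+2t)^{-j/2},\qquad t\ge0.$$
Integrating against $t^{s-1}$ shows that the negative moments of $\chi_j$ are at most those of a chi-squared variable with $j$ degrees of freedom. In particular,
$$\mathbb E\chi_j^{-1}\le\frac1{j-2},\qquad\|\chi_j^{-1}\|_{L^{4/3}}\le C,\qquad\|\chi_j^{-1}\|_{L^s}\le\frac2j \tag{11}$$
for positive integers $s\le j/4$.

Let $\Xi\ge0$ be Hermitian with trace one, and put $\xi=g_j^\top\Xi g_j/\chi_j$. The numerator is a convex combination of squared standard normals. It therefore has mean one and $L^s$ norm at most $Cs$. We claim that
$$\|\xi\|_{L^s}\le\frac{Cs}j,\qquad\|\xi\|_{L^{5/4}}\le\frac Cj,\qquad\Big|\mathbb E\xi-\frac1j\Big|\le\frac C{j^{3/2}} \tag{12}$$
for positive integers $s\le j/8$. The first bound follows from (11) and Cauchy–Schwarz. For $j\ge16$, the other two follow from the case $s=2$ and the identity $\mathbb E\xi-1/j=\mathbb E[\xi(j-\chi_j)]/j$. For $3\le j<16$, they follow from Hölder's inequality and the $L^{4/3}$ bound in (11).

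*Step 2: proof of (9).* If $w\perp\mathcal K_m$, then (8) and (12) give
$$\mathbb E|\Omega_{k,m}w-w|^2=\mathbb E|\Omega_{k,m}w|^2-|w|^2\le\Big[\prod_{j=k+1}^m\big(1+j^{-1}+Cj^{-3/2}\big)-1\Big]|w|^2.$$
The product is at most $Cm/k$, which suffices for $k\le m/2$. It is also at most $e^{C(m-k)/k}$, which suffices for $k>m/2$. If $w\in\mathcal K_m$, then
$$|\Omega_{k,m}w-w|^2=\sum_{j>k}\chi_j^{-1}|g_j^\top\Pi_jw|^2.$$
This has mean at most $C|w|^2(m-k)/k$. Decomposing a general $w$ proves (9).

*Step 3: the Frobenius norm stays bounded.* Put $G_j=\Omega_{j,m}G\Pi_j$. Then $G_j=(I-\Pi_j)G_j\Pi_j$ and $G_{j-1}=\Omega_jG_j\Pi_{j-1}$. By (8),
$$\|G_{j-1}\|_F^2\le\|G_j\|_F^2-\frac{|G_jg_j|^2}{\chi_j}+\frac{|G_j^*g_j|^2}{\chi_j}=\|G_j\|_F^2(1-\xi_1+\xi_2),$$
where $\xi_1,\xi_2$ have the form considered in Step 1. The leading terms of their means cancel. Use $(1+t)^{5/4}\le1+\frac54t+C|t|^{5/4}$ for $t\ge-1$. By (12), the conditional mean of $(1-\xi_1+\xi_2)^{5/4}$ is at most $1+Cj^{-5/4}$. These factors have a bounded product, so
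$$\mathbb E\|G_j\|_F^{5/2}\le C\|G\|_F^{5/2},\qquad k\le j\le m. \tag{13}$$
This proves (10) when $k$ is below any given absolute constant $k_0$. From now on, let $k\ge k_0$.

*Step 4: matrices of low rank.* Let $k\le i\le j\le m$ and condition on $g_m,\dots,g_{j+1}$. Put $q=\lfloor c_0i\rfloor$. We take $c_0$ small, and then $k_0$ so large that $q\ge3$. For a variable $\xi$ from Step 1 at a level $l>i$, the binomial formula gives
$$\mathbb E(1\pm\xi)^q\le1\pm q\,\mathbb E\xi+\sum_{s=2}^q\Big(\frac{eq}s\Big)^s\Big(\frac{Cs}l\Big)^s\le\exp\Big(\pm\frac ql+\frac{Cq}{l^{3/2}}+\frac{Cq^2}{l^2}\Big).$$
Iterating (8), we find for unit vectors $w\perp\mathcal K_j$ and $w'\in\mathcal K_j$ that
$$\mathbb E|\Omega_{i,j}w|^{2q}\le(Cj/i)^q,\qquad\mathbb E|\Pi_iw'|^{2q}\le(Ci/j)^q.$$

The unit sphere of a complex subspace of dimension at most $i$ has a $\frac12$-net with at most $25^i\le C^q$ points. Hence the operator norm of $\Omega_{i,j}$ on such a subspace of $\mathcal K_j^\perp$ has $L^{2q}$ norm at most $C\sqrt{j/i}$. Likewise, the operator norm of $\Pi_i$ on such a subspace of $\mathcal K_j$ has $L^{2q}$ norm at most $C\sqrt{i/j}$.

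Let $H=(I-\Pi_j)H\Pi_j$ be determined by the conditioning, with $\operatorname{rank}H\le i$. Apply these two bounds to $\operatorname{im}H$ and $\operatorname{im}H^*$. Since $2q\ge5$, Cauchy–Schwarz gives
$$\big(\mathbb E\|\Omega_{i,j}H\Pi_i\|^{5/2}\big)^{2/5}\le C_1\|H\| \tag{14}$$
for some $C_1\ge1$.

Now fix $L=\lceil4C_1^2\rceil$ and suppose only that $\operatorname{rank}H\le Li$. Split the singular value decomposition of $H$ into $L$ consecutive blocks of rank at most $i$. Every block after the first has norm at most $\|H\|_F/\sqrt i$. Therefore
$$\big(\mathbb E\|\Omega_{i,j}H\Pi_i\|^{5/2}\big)^{2/5}\le C_1\Big(\|H\|+\frac{L\|H\|_F}{\sqrt i}\Big). \tag{15}$$

*Step 5: induction over scales.* Let $G^{(i)}$ be $G$ with its $i$ largest singular values set to zero, and put
$$a_i=\big(\mathbb E\|\Omega_{i,m}G^{(i)}\Pi_i\|^{5/2}\big)^{2/5}.$$
Then $a_m=0$. For $k\le i<m$, set $j=\min(Li,m)$ and write $G^{(i)}=(G^{(i)}-G^{(j)})+G^{(j)}$.

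The first summand has rank at most $Li$ and norm at most $\|G\|_F/\sqrt i$. We apply (15) to it between levels $m$ and $i$. For the second summand, we apply (15) between levels $j$ and $i$ to $H=\Omega_{j,m}G^{(j)}\Pi_j$. This matrix has rank at most $j$, and (13) controls its Frobenius norm. Together, these estimates give
$$a_i\le C_1a_j+C_2\|G\|_F/\sqrt i.$$
Since $C_1/\sqrt L\le1/2$, downward induction yields $a_i\le2C_2\|G\|_F/\sqrt i$. Finally, (14) bounds the contribution of $G-G^{(k)}$ by $C_1\|G\|$. This proves (10). $\square$

### 4.3 A determinant identity

The last lemma is the classical spectral factorization formula, written in terms of $\mathcal V$. We denote the average of a function over $|z|=1$ by $\langle\cdot\rangle$, and put
$$D(z)=[\,I-zA\ \ \ -zB\,].$$

**Lemma 10.** *Let $\dim\mathcal V=n+k$ with $k\ge1$, and suppose that an admissible gain exists. Let the columns of $Z$ be an orthonormal basis of $\mathcal V$. Put $X=[I\ \ 0]Z$, $Y=MZ$ and $\Delta(z)=\det(D(z)ZZ^\top D(z)^*)$. Then*
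$$\det(YY^\top)\le e^{\langle\log\Delta\rangle}\le\det(XX^\top)\Big(1+\frac{\|Y\|^2}k\operatorname{tr}P_{\mathcal V}\Big)^k. \tag{16}$$
*Moreover, $\langle\log\det DD^*\rangle=h$.*

*Proof.* Put $H=I+Y^\top P_{\mathcal V}Y$ and $\Psi=P_{\mathcal V}^{-1}+YY^\top$. Bellman's equation for (4) reads $x^\top P_{\mathcal V}x=\min\{\theta^\top H\theta:X\theta=x\}$. Hence
$$P_{\mathcal V}^{-1}=XH^{-1}X^\top=XX^\top-XY^\top\Psi^{-1}YX^\top,$$
and the optimal closed-loop matrix is $YH^{-1}X^\top P_{\mathcal V}$. The matrix $\Phi=\Psi^{-1}YX^\top=P_{\mathcal V}YH^{-1}X^\top$ is similar to it, and is therefore stable. For $|z|=1$,
$$(X-zY)(X-zY)^*=(I-z\Phi)^*\Psi(I-z\Phi).$$
Since $D(z)Z=X-zY$, Jensen's formula gives $e^{\langle\log\Delta\rangle}=\det\Psi\ge\det(YY^\top)$.

Let $Z_0$ be an orthonormal basis matrix of $\ker X$. A Schur complement computation gives
$$\det\Psi=\det H\,\det(XH^{-1}X^\top)=\det(XX^\top)\det(Z_0^\top HZ_0).$$
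The arithmetic–geometric mean inequality now gives (16). For $\mathcal V=\mathbb R^{n+m}$ and $Z=I$, the last expression equals $\det(I+B^\top PB)$. $\square$

### 4.4 Proof of Theorem 6

By Lemma 5, we may assume that $\mathcal V=\ker N$ and that $(A+BK_0,BS)$ is controllable. An admissible gain then exists. By the Hautus test,
$$F(z)=\begin{bmatrix}D(z)\\N\end{bmatrix}$$
has full row rank for every $z\in\mathbb C$.

We first prove (6). Equation (2) gives $\|A_\star^t\|^2\le\kappa(1-1/\kappa)^t$ and $\|K_\star\|^2\le\kappa$. Choose $\rho=(1-1/\kappa)^{-1/4}$. Then
$$W(z)=\begin{bmatrix}I\\K_\star\end{bmatrix}(I-zA_\star)^{-1}$$
is holomorphic near $\overline{\mathbb D}$, with $\|W\|\le C$ on $\overline{\mathbb D}$. Since $DW=I$, we also have $\|D^\dagger\|\le C$. The Taylor coefficients of $Wx_0$ form the optimal trajectory from $x_0$.

Apply Lemma 8 with $f=(0,-NWx_0)$, and write $y(z)=\sum_ty_tz^t$. Because $\rho>1$,
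$$\sum_t|y_t|^2\le C\sum_t\frac{\pi\rho^{2t+2}}{t+1}|y_t|^2=C\int_{\mathbb D}|y|^2.$$
The equation $Dy=0$ says that $(\operatorname{Re}y_t)$ is a trajectory from the zero state. It is square summable, and thus orthogonal to the optimal trajectory. The sum of the two trajectories stays in $\mathcal V$, since $N(Wx_0+y)=0$. By (4),
$$x_0^\top(P_{\mathcal V}-P)x_0\le Ce^{C\Lambda}\int_{\mathbb D}|F^\dagger f|^2. \tag{17}$$

Fix $z\in\mathbb D$ and use §4.2 with $\mathcal K_m=\ker D(z)$, so that $\mathcal K_k=\ker F(z)$. The characterization following (8) gives
$$F^\dagger f=(\Omega_{k,m}-I)Wx_0.$$
Put $G=D^\dagger M\Pi_m$. For $w\in\mathcal K_k$, the vector $\Omega_{k,m}Gw$ is orthogonal to $\ker F$, and $F$ maps it to $(Mw,0)=-F'w$. Hence
$$b=-\Omega_{k,m}G\Pi_k.$$
For $w=(x,u)\in\mathcal K_m$ we have $x=zMw$, which implies $Mw=(I-zA_\star)^{-1}B(u-K_\star x)$. Thus $\|G\|\le C$ and $\|G\|_F^2\le C\|B\|_F^2\le Ch$. Lemma 9 and Fubini's theorem now give
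$$\mathbb E\Lambda^{5/4}\le C\Big(1+\frac hk\Big)^{5/4},\qquad\mathbb E\int_{\mathbb D}\|(\Omega_{k,m}-I)WE\|_F^2\le C\frac{m-k}k\|E\|_F^2.$$
Sum (17) over the columns $x_0$ of $E$ and apply Markov's inequality to both quantities. Since $P\ge I$, this proves (6).

To prove (7), compute the Gram determinant of the rows of $F$ in two orders:
$$\det(NN^\top)\Delta(z)=\det\big(F(z)F(z)^*\big)=\det\big(D(z)D(z)^*\big)\prod_{j=k+1}^m\chi_j(z).$$
As $\Delta(0)=\det(XX^\top)$ and $\|Y\|\le\kappa$, Lemma 10 yields
$$\Big(1+\frac{\kappa^2}k\operatorname{tr}P_{\mathcal V}\Big)^k\ge\frac{e^h}{\alpha_1\alpha_2},\qquad\alpha_1=\prod_j\chi_j(0),\quad\alpha_2=e^{-\sum_j\langle\log\chi_j\rangle}.$$
We have $\mathbb E\alpha_1=\prod_jj$. Jensen's inequality and (11) give $\mathbb E\alpha_2\le\prod_j(j-2)^{-1}$. By Markov's inequality, with probability at least $1-\delta$,
$$\alpha_1\alpha_2\le\frac4{\delta^2}\,\frac{m(m-1)}{k(k-1)}\le\Big(\frac{3m}{\delta k}\Big)^2.$$
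This proves (7). $\square$

## 5. A lower bound for all experiments

Experiment (5) fixes $\mathcal V$ before seeing any data. In this section we show that adaptivity cannot improve the form of the worst-case bound when $n/m$ is bounded. We begin with a quantitative counterpart of the result of van Waarde et al. (2020) that optimal LQR essentially requires identification.

**Lemma 11.** *Let $(A,B),(A',B')\in\mathcal S_\kappa$ be consistent with data that have an admissible gain, and let $\sigma_{\min}(A)\ge1$. With primes referring to the second system,*
$$\|M-M'\|_F^2\le C(\kappa)\big[\operatorname{tr}(P_{\mathcal V}-P)+\operatorname{tr}(P_{\mathcal V}-P')\big].$$

*Proof.* Denote the bracket by $\eta^2$. Both systems have the same $K_{\mathcal V}$, $P_{\mathcal V}$ and closed-loop matrix $A+BK_{\mathcal V}$. By (3), both $K_\star$ and $K_\star'$ lie within Frobenius distance $\eta$ of $K_{\mathcal V}$. Consequently,
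$$\|K_\star-K_\star'\|_F\le2\eta,\qquad\|A_\star-A_\star'\|_F\le2\kappa\eta.$$
The matrix $P-P'$ has nuclear norm at most $\eta^2$ and operator norm at most $\kappa$. Hence $\|P-P'\|_F\le\sqrt\kappa\,\eta$. By (2),
$$(B-B')^\top PA_\star=K_\star'-K_\star+B'^\top(P'A_\star'-PA_\star),$$
and the right-hand side has Frobenius norm at most $C\eta$.

Equation (2) also gives $(I+BB^\top P)A_\star=A$, so $\|(PA_\star)^{-1}\|\le1+\kappa^3$. Thus $\|B-B'\|_F\le C\eta$. The bound for $A-A'$ follows from $A=A_\star-BK_\star$. $\square$

**Theorem 12.** *For every integer $r\ge1$ there are $\kappa_0,c,C>0$ with the following property. Let $n\le rm$ and $0\le k<m$. For every experiment of length $n+k$ there is a system in $\mathcal S_{\kappa_0}$ such that, with probability at least $1-Ce^{-cn}$,*
$$\operatorname{ex}(\mathcal V)\ge c\,\frac{m-k}k\,e^{n/(4k)}. \tag{18}$$
*For $k=0$, this means that there is no admissible gain.*

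*Proof.* We construct a random system which, with the stated probability, belongs to $\mathcal S_{\kappa_0}$ and satisfies (18). The theorem then follows by averaging. Constants depend only on $r$, and *with high probability* means with probability at least $1-Ce^{-cn}$.

We use the following fact (Davidson and Szarek, 2001). For $p\le q$, the singular values of a $p\times q$ Gaussian matrix lie within $\sqrt p+t$ of $\sqrt q$, except with probability at most $2e^{-t^2/2}$.

*Step 1: the random system.* Put $T=n+k$ and let $\Gamma=[\Gamma_1\ \ \Gamma_2]\in\mathbb R^{n\times(n+m)}$ be Gaussian. Define
$$A=aA_0+\frac\sigma{\sqrt T}\Gamma_1,\qquad B=aB_0+\frac\sigma{\sqrt m}\Gamma_2.$$
Here $\sigma\ge1$ is an absolute constant chosen in Step 3, and $a\ge1+6\sigma$. The matrix $A_0$ shifts the coordinates cyclically by $\min(n,m)$ places. If $m<4n$, then $B_0$ has ones on its main diagonal and zeros elsewhere. If $m\ge4n$, then $B_0=0$; note that $A_0=I$ in this case.

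With high probability, $\|\Gamma_1\|\le3\sqrt n$ and $\|\Gamma_2\|\le\sqrt m+2\sqrt n$, and also $\sigma_{\min}(\Gamma_2)\ge\sqrt m/4$ if $m\ge4n$. Call this event $\mathcal A$. On $\mathcal A$ we have $\sigma_{\min}(A)\ge1$.

If $m\ge4n$, then $\sigma_{\min}(B)\ge\sigma/4$ on $\mathcal A$. If $m<4n$, the $r$-step controllability matrix of $(A_0,B_0)$ contains every standard basis vector as a column. Fix $a$ large enough in terms of $r$. On $\mathcal A$, the corresponding matrix of $(A/a,B/a)$ then has smallest singular value at least $1/2$, and so does that of $(A,B)$.

In both cases, every $x_0$ can be steered to zero in at most $r$ steps at cost at most $C|x_0|^2$. Hence $(A,B)\in\mathcal S_{\kappa_0}$ on $\mathcal A$, for some $\kappa_0=\kappa_0(r)$.

*Step 2: adaptive samples.* Put $\mu=m/T$ and $\tilde u=u/\sqrt\mu$. In the coordinates $(x,\tilde u)$, the stage cost is $|x|^2+\mu|\tilde u|^2$ and the system matrix is
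$$\tilde M=a[\,A_0\ \ \sqrt\mu B_0\,]+\frac\sigma{\sqrt T}\Gamma.$$
A sample in the span of earlier samples can be answered by linearity and replaced by an independent one. This only enlarges $\mathcal V$. By Gram–Schmidt, we may therefore assume that the samples $Z_1,\dots,Z_T$ are orthonormal in the new coordinates. Let $Z=[Z_1\cdots Z_T]$, and let $Z_\perp$ complete it to an orthogonal matrix.

Condition on the internal randomness of the experiment. Each $Z_t$ is then determined by $\Gamma Z_1,\dots,\Gamma Z_{t-1}$. By induction and rotation invariance, the restriction of $\Gamma$ to the orthogonal complement of the past samples is Gaussian given the past. Thus each $\Gamma Z_t$ is Gaussian given the past, and $\Gamma Z_\perp$ is Gaussian given all the data.

In particular, $\|\Gamma Z\|\le3\sqrt T$ with high probability. Since $\mu<4$ whenever $B_0\ne0$, the matrix $Y=\tilde MZ$ then satisfies $\|Y\|\le C$. The matrix $X=[I\ \ 0]Z$ satisfies $\|X\|\le1$.

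*Step 3: volume growth.* Let $k\le n$ and $t\le n$. Consider the squared distance from column $t$ of $Y$ to the span of the preceding columns. Given the past, it is $\sigma^2/T$ times a noncentral chi-squared variable with $n-t+1$ degrees of freedom.

Noncentrality decreases the Laplace transform, and hence the negative moments. A central variable with $j$ degrees of freedom has moment of order $-1/4$ at most $C_3j^{-1/4}$, with $C_3$ absolute. The product of the $n$ squared distances is at most $\det(YY^\top)$. Therefore
$$\mathbb E\det(YY^\top)^{-1/4}\le\Big(\frac{2n}{\sigma^2}\Big)^{n/4}\frac{C_3^n}{(n!)^{1/4}}\le e^{-2n}$$
for a sufficiently large absolute constant $\sigma$. By Markov's inequality, $\det(YY^\top)\ge e^n$ with high probability.

If $k=0$, an admissible gain would have closed-loop matrix $YX^{-1}$. Its determinant would exceed one in modulus, contradicting stability. This settles $k=0$. From now on let $k\ge1$, and note that (18) is trivial when there is no admissible gain.

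*Step 4: the exponential bound.* Let $\tilde P$ be the matrix in (4) for the stage cost $|x|^2+|\tilde u|^2$. For $k\le n$, Lemma 10 and Step 3 give
$$\operatorname{tr}\tilde P\ge ck(e^{n/k}-1)\ge cn\,e^{n/(2k)}.$$
For $k>n$, the same lower bound follows from $\tilde P\ge I$.

We claim that $P_{\mathcal V}\ge\frac\mu4\tilde P$. This is immediate if $m<4n$, since then $\mu<4$. If $m\ge4n$, every trajectory in $\mathcal V$ satisfies
$$|x(t+1)-ax(t)|\le3\sigma\big(|x(t)|+|\tilde u(t)|\big).$$
For square-summable trajectories, this implies $(a-1-3\sigma)\|x\|_{\ell^2}\le3\sigma\|\tilde u\|_{\ell^2}$. Hence $\|x\|_{\ell^2}\le\|\tilde u\|_{\ell^2}$, which proves the claim.

Since $\mu=(m/k)/(1+n/k)$ and $1+s\le4e^{s/4}$, we conclude that, with high probability,
$$\operatorname{tr}P_{\mathcal V}\ge c_1n\beta,\qquad\beta:=\frac mk\,e^{n/(4k)}. \tag{19}$$

*Step 5: the unobserved directions.* Obtain $\Gamma'$ by keeping $\Gamma Z$ and resampling $\Gamma Z_\perp$. Given the data, the resulting systems $M$ and $M'$ are independent and identically distributed. The variable $\frac12\|\Gamma-\Gamma'\|_F^2$ is chi-squared with $n(m-k)$ degrees of freedom. So, except with probability $e^{-n/16}$,
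$$\|M-M'\|_F^2\ge\frac{\sigma^2}{n+m}\|\Gamma-\Gamma'\|_F^2\ge\frac{n(m-k)}{(1+r)m}. \tag{20}$$

Let $\mathcal B$ be the event that $\mathcal A$ holds, an admissible gain exists, and $\operatorname{tr}(P_{\mathcal V}-P)<c_2n(m-k)/m$. For small $c_2$, Lemma 11 shows that (20) fails whenever $\mathcal B$ holds for both systems. Thus
$$\mathbb P(\mathcal B)^2\le\mathbb E\big[\mathbb P(\mathcal B\mid\text{data})^2\big]\le e^{-n/16}.$$
As $\operatorname{tr}P\le\kappa_0n$ on $\mathcal A$, we have with high probability
$$\operatorname{ex}(\mathcal V)\ge\frac{c_2}{\kappa_0}\,\frac{m-k}m. \tag{21}$$

If $c_1\beta\ge2\kappa_0$, then (19) gives $\operatorname{ex}(\mathcal V)\ge c_1\beta/(2\kappa_0)$. Otherwise $\beta\le C$, and we use (21). In both cases $\operatorname{ex}(\mathcal V)\ge c\beta(m-k)/m$, which is (18). $\square$

Combining Theorems 6 and 12 gives our answer to Problems 1 and 2.

**Corollary 13.** *Fix an integer $r\ge1$ and $\kappa\ge\kappa_0(r)$. There are $n_0,c,C>0$, depending only on $r$ and $\kappa$, such that the following hold whenever $n_0\le n\le rm$.*

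*(i) For $2\le k\le m$,*
$$c\,\frac{m-k}k\,e^{n/(4k)}\le\mathcal E_\kappa(k)\le C\,\frac{m-k}k\,e^{Cn/k}.$$

*(ii) For $0<\varepsilon\le1$,*
$$\lfloor c\varepsilon m\rfloor\le n+m-T_\kappa(\varepsilon)\le C\varepsilon m.$$

*(iii) For $\varepsilon\ge1$,*
$$c\Big(1+\frac n{\log(1+\varepsilon n/m)}\Big)\le T_\kappa(\varepsilon)-n\le C\Big(1+\frac n{\log(1+\varepsilon n/m)}\Big).$$

*Proof.* Choose $n_0\ge4r$ so large that the probability in Theorem 12 exceeds $1/2$. Statement (i) follows from (18), and from (6) with $E=I$, $\delta=1/2$ and $h\le Cn$. Put $k_\varepsilon=T_\kappa(\varepsilon)-n$. The case $k=0$ of Theorem 12 and the case $k=m$ of Theorem 6 give $1\le k_\varepsilon\le m$.

For (ii), inequality (18) implies $\varepsilon\ge c(m-k_\varepsilon)/m$. Conversely, for $k\ge m/2$ the bound (6) on the excess cost is at most $C(m-k)/m$. Hence $k=m-\lfloor c\varepsilon m\rfloor$ suffices when $c$ is small.

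For (iii), write $s=n/k$ and $\ell=\log(1+\varepsilon n/m)$. The bound (6) on the excess cost is at most
$$\frac mn\,Cse^{Cs}\le\frac mn\,(e^{2Cs}-1).$$
This is at most $\varepsilon$ if $k\ge2Cn/\ell$. Thus $k_\varepsilon\le\max\{2,\lceil2Cn/\ell\rceil\}$.

For the converse, suppose first that $k_\varepsilon\ge m/2$. Since $\varepsilon\ge1$, we have $n/\ell\le n+m\le2(1+r)k_\varepsilon$. If instead $k_\varepsilon<m/2$, then (18) with $s=n/k_\varepsilon$ gives
$$\varepsilon n/m\ge cse^{s/4}\ge e^{c's}-1,\qquad c'=\min(c,1/4).$$
Hence $k_\varepsilon\ge c'n/\ell$. $\square$

## 6. Illustrative example

Consider consensus dynamics with an input at every node,
$$x(t+1)=(I-\tau\mathcal L)x(t)+u(t).$$
Here $\mathcal L$ is the Laplacian of an unknown undirected graph on $n$ nodes, and $\tau>0$ satisfies $\tau\|\mathcal L\|\le2$. We have $\|A\|\le1$ and $B=I$. The gain $K=-A$ shows that $P\le2I$. Every such network therefore lies in $\mathcal S_2$, and
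$$n\log2\le h\le n\log3.$$

Identification without structural knowledge takes $2n$ samples. For experiment (5) and fixed $\delta$, Theorem 6 gives three regimes, uniformly over all graphs.

- With $k=\lceil\theta n\rceil\ge2$ for a fixed $\theta\in(0,1)$, the excess cost is bounded independently of $n$.
- With $k=\lceil n/\log n\rceil$, it is at most polynomial in $n$.
- With $2\le k=o(n/\log n)$, it grows faster than every polynomial, by (7). The data are nevertheless almost surely informative for stabilization.

The first few additional samples thus reduce the cost by exponentially large factors, while the last ones have little effect. This agrees in shape with the curve reported by van Waarde and Mesbahi (2020), although their simulation uses open-loop inputs and a partially actuated network.

## 7. Conclusions

We have bounded the LQR and $\mathcal H_2$ costs that can be guaranteed from $n+k$ noise-free samples. For bounded classes of controllable systems and $k\ge2$, a single random feedback trajectory achieves an excess cost of at most $C\frac{m-k}ke^{Cn/k}$. When $n/m$ is bounded and $n$ and the class bound are large enough, no adaptive experiment improves on this beyond the constants in the prefactor and the exponent. This quantifies how many samples suboptimal control saves over identification.

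We have not determined the best constant in the exponent, and the upper bound does not cover $k=1$. The lower bound does not cover experiments tailored to one known initial state. Nor does it cover $m=o(n)$, where only a vanishing fraction of the $n+m$ samples can be saved.
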